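# Exact Impartial Trimmed k-means in Nearly Linear Time, with High Probability, for Regular Distributions on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for impartial trimmed $k$-means of functional data. If the population solution is unique, the algorithm is strongly consistent in every separable uniformly convex Banach space, with no condition on the support. In a Hilbert space with the quadratic score, it takes $O(n\log^2 n)$ operations for fixed $k$. In that setting, under boundary and nondegeneracy conditions on the distribution, it returns an exact global minimizer of the empirical criterion with probability $1-O(n^{-c})$, for some $c>0$. Asymptotic normality follows under a further differentiability condition.

*Key words:* Cluster Analysis, Functional Data, Impartial Trimming, Exact Algorithms.

## 1 Introduction

Impartial trimmed $k$-means (ITkM), introduced in [8], chooses $k$ centers together with a proportion $\alpha$ of the data to be discarded. Cuesta-Albertos and Fraiman [7] extended the method to uniformly convex Banach spaces. Assuming that the population solution is unique, they proved the strong consistency of two estimates.

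The first is the exact empirical minimizer (their Theorem 3.3), which they compute only in principle, by a search over partitions and trimmings. The second restricts the centers to the sample (their Theorem 3.4). It examines $\binom nk$ candidates, and its consistency requires the population centers to lie in the support. They leave open the asymptotic distributions and the possible loss of efficiency.

We show that, for regular distributions on a Hilbert space, the exact estimate can itself be computed quickly. The procedure is the following:

- Solve the problem by exhaustive search on $L$ observations, with $L$ of order $\log n$.
- Apply the usual concentration steps to the whole sample.
- Search exhaustively over the labels of the $L$ most doubtful observations.

For fixed $k$ and the quadratic score this costs $O(n\log^2n)$ operations. Under the regularity conditions of Section 3, it misses the global optimum with probability at most $Ce^{-cL}$. Thus the support hypothesis disappears, the cost falls from order $n^{k+1}$ to nearly linear, and consistency is strengthened to coincidence with an exact estimate. Exactness is proved only for Hilbert spaces and the quadratic score, the setting of the application in [7]. Consistency needs no regularity and holds for general scores in separable uniformly convex spaces.

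Later statistical work includes risk bounds for trimmed clustering [4], consistency of medoids [15], and a general consistency theory for untrimmed procedures [14]. Fast rates in Hilbert spaces are in [18], and finite-dimensional central limit theorems in [19, 10]. These results describe empirical minimizers without showing how to find the unrestricted ones.

On the computational side, untrimmed $k$-means is NP-hard already for $k=2$ [1]. In $\mathbb R^d$ it can be solved in time $O(n^{kd+1})$ [13], and conditional lower bounds are given in [6]. Linear-time schemes such as [16] are approximate. Fast exact methods are known for perturbation resilient instances, also with outliers [5], and for well separated clusters [12]. Here the observations may accumulate on the boundaries between clusters and on the trimming boundary. We know of no earlier polynomial-time exactness result for this situation in infinite dimensions. The idea of freezing the observations which a preliminary fit classifies safely was used by Portnoy and Koenker [20] for quantile regression, a convex finite-dimensional problem.

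The main step is to prove that all fixed points of the concentration step near the population solution lie within $O_P(1/n)$ of each other. This requires control of very few observations near a boundary which depends on the data, and the cells do not form a Vapnik–Chervonenkis class. We use the principle that stable data-dependent functions obey laws of large numbers (see [2]). Stability is obtained from Chebyshev centers of sets of approximate fixed points.

Section 2 describes the estimates and Section 3 states the results. Section 4 treats mixtures of Gaussian processes. Proofs are in the Appendix.

Throughout, $E\ne\{0\}$ is a separable uniformly convex real Banach space. The variables $X_1,X_2,\dots$ are independent with law $P$, the empirical measure is $P_n$, and $Pf=\int f\,dP$. We fix $k\ge1$, $\alpha\in(0,1)$ and a continuous strictly increasing score $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. Positive constants $C,c$ may change from line to line and depend on $P,k,\alpha,\Phi$, but not on the sample size. Estimates are understood to be chosen measurably.

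## 2 Trimmed k-means and their computation

### 2.1 Parameters and estimates

For $h=(h_1,\dots,h_k)\in E^k$ let $d_h(x)=\min_j\|x-h_j\|$. For a probability $Q$ define
$$D(h,Q)=\inf\Big\{\int\Phi(d_h)\,\tau\,dQ:\ 0\le\tau\le1,\ \int\tau\,dQ\ge1-\alpha\Big\},\qquad I(Q)=\inf_hD(h,Q).$$
The best $\tau$ keeps the mass $1-\alpha$ closest to the centers, so
$$D(h,Q)=\int_0^\infty\big(1-\alpha-Q[d_h\le t]\big)_+\,d\Phi(t).\tag{1}$$
Minimizers exist [7, Theorem 3.2]. An *exact ITkM* is a minimizer of $D(\cdot,P_n)$. As in [7], we assume:

**(U)** $D(\cdot,P)$ has a unique minimizer $h^*$, up to the order of the centers.

We write $\operatorname{dist}(h,g)$ for the minimum of $(\sum_j\|h_j-g_j\|^2)^{1/2}$ over the orderings of $g$.

An *allocation* is an array $z=(z_{ij})$, $1\le i\le n$, $0\le j\le k$, whose rows are probability vectors and which satisfies $\sum_iz_{i0}=n\alpha$. Label $0$ means "trimmed". The allocation is *simple* if each row is concentrated on one label, except possibly one row which is shared between $0$ and one other label. Its cost is
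$$W(z)=\frac1n\sum_{j=1}^k\min_{y\in E}\sum_iz_{ij}\Phi(\|X_i-y\|).$$
Points attaining these minima exist by weak compactness, and are called the *centers* of $z$. An empty cluster receives the center $X_1$.

Given $h$, let $z(h)$ be the simple allocation which trims the farthest mass $n\alpha$ and assigns the rest to nearest centers, breaking ties by index. Then $W(z(h))\le D(h,P_n)$, while the centers $g$ of any allocation $z$ satisfy $D(g,P_n)\le W(z)$. Hence the centers of a cheapest simple allocation are an exact ITkM.

### 2.2 The algorithm

For $\theta=(h,\rho)\in E^k\times\mathbb R$ put
$$\ell_0(x,\theta)=\rho,\qquad \ell_j(x,\theta)=\|x-h_j\|^2\quad(1\le j\le k).$$
The *labels* of $x$ at $\theta$ are the indices minimizing $\ell_j(x,\theta)$. The *margin* $m_\theta(x)\ge0$ is the difference between the two smallest of these $k+1$ numbers. Let $\rho_n(h)$ be the least $\rho$ with $P_n[d_h^2\le\rho]\ge1-\alpha$. Row $i$ of $z(h)$ is carried by the labels of $X_i$ at $(h,\rho_n(h))$.

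Given integers $1\le L\le n$ and $J\ge0$, proceed as follows.

1. Compute an exact ITkM $h^0$ of $X_1,\dots,X_L$ by listing their simple allocations.
2. For $t=0,\dots,J-1$, let $h^{t+1}$ be the centers of the allocation $z(h^t)$ of the whole sample.
3. Select $L$ observations with the smallest margins at $(h^J,\rho_n(h^J))$. Among the simple allocations which agree with $z(h^J)$ on all other observations, find a cheapest one. Return its centers $\tilde h_n$.

The iteration in Step 2 is the *concentration step*, the trimmed form of Lloyd's iteration (see [11]). By construction,
$$D(\tilde h_n,P_n)\le D(h^J,P_n)\le\dots\le D(h^0,P_n).\tag{2}$$

In general the algorithm needs a routine for the center of a single cluster. If $E$ is a Hilbert space and $\Phi(t)=t^2$, the centers are weighted means. In this case we count arithmetic operations, comparisons, vector operations and inner products at unit cost.

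With linear-time selection, a concentration step costs $O(n)$ for fixed $k$. Each search has at most $(L+1)(k+1)^L$ candidates. Each candidate is evaluated in $O(L)$ operations from the clusterwise sums of $1$, $X_i$ and $\|X_i\|^2$ over the frozen observations. The total is $O(n(J+1)+L^2(k+1)^L)$. This is $O(n\log^2n)$ for the choice, made for $n>k$,
$$L=\lfloor\log n/\log(k+1)\rfloor,\qquad J=\lceil\log^2n\rceil.\tag{3}$$

## 3 Exactness and Asymptotic Results

**Theorem 3.1 (Consistency)** *Assume (U). For every $\epsilon>0$ there are $C,c>0$ such that, for all $1\le L\le n$ and $J\ge0$,*
$$\Pr[\operatorname{dist}(\tilde h_n,h^*)>\epsilon]\le Ce^{-cL}.$$
*If $L=L_n\to\infty$, then $\operatorname{dist}(\tilde h_n,h^*)\to0$ almost surely.*

With $L=n$ this is the consistency of the exact estimate, now with an exponential bound.

**From now on, except in Lemma 5.1 and the proof of Theorem 3.1, $E$ is a Hilbert space and $\Phi(t)=t^2$.** Product spaces carry their Hilbert norms.

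Let $\rho^*$ be the least $\rho$ with $P[d_{h^*}^2\le\rho]\ge1-\alpha$, and put $\theta^*=(h^*,\rho^*)$. Let $C_j(\theta)$ be the set of points whose only label at $\theta$ is $j$. Define
$$\psi_\theta(x)=\Big(\big((x-h_j)1_{C_j(\theta)}(x)\big)_{j=1}^k,\ 1_{C_0(\theta)}(x)-\alpha\Big),\qquad\Psi(\theta)=P\psi_\theta .$$
We call $P$ *regular* if (U) holds and there are $K_0,\kappa>0$ such that, for all $\theta,\theta'$ in a neighborhood of $\theta^*$:

**(R1)** $P[m_\theta\le s]\le K_0s$ for every $s>0$;

**(R2)** $\|\Psi(\theta)-\Psi(\theta')\|\ge\kappa\|\theta-\theta'\|$.

Condition (R1) bounds the density at the boundaries. Unlike the margin condition of [18], it does not require a small constant. Condition (R2) holds if $\Psi$ is continuously differentiable near $\theta^*$ with invertible derivative. This is the kind of nondegeneracy assumed in [19, 10]. No moments are required.

**Theorem 3.2 (Fixed points)** *Let $P$ be regular. There are $\epsilon_0,C,c>0$ such that, for $1\le R\le n$, the following holds with probability at least $1-Ce^{-cR}$. Any two fixed points of the concentration step within distance $\epsilon_0$ of $h^*$ are within distance $R/n$ of each other.*

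The next theorem is our main result.

**Theorem 3.3 (Exactness)** *Let $P$ be regular. There are $A_0,C,c>0$ such that, for all $n\ge2$, $1\le L\le n$ and $J\ge A_0\log n$,*
$$\Pr\big[D(\tilde h_n,P_n)=I(P_n)\big]\ge1-Ce^{-cL}.$$
*In particular, with the choice (3) the algorithm takes $O(n\log^2n)$ operations and returns an exact ITkM with probability $1-O(n^{-c'})$, for some $c'>0$.*

**Remark 3.4** Take $J$ as in (3) and $L=\lceil A\log n\rceil$ with $A>1/c$. The cost is still polynomial, with an exponent depending on $P$. By the Borel–Cantelli lemma, the output is then almost surely exact for all large $n$. In neither version does the algorithm certify optimality for a given sample.

**Corollary 3.5 (Asymptotic distribution)** *Let $P$ be regular, and let $\Psi$ have an invertible Fréchet derivative $\Psi'$ at $\theta^*$. Let $h_n$ be an exact ITkM, or the output of the algorithm with the choice (3), ordered so as to be closest to $h^*$. Then*
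$$\sqrt n\,\big((h_n,\rho_n(h_n))-\theta^*\big)\longrightarrow-(\Psi')^{-1}Z$$
*in distribution in $E^k\times\mathbb R$, where $Z$ is centered Gaussian with the covariance of $\psi_{\theta^*}(X_1)$.*

**Remark 3.6** Restricting the centers to the sample can lose all polynomial accuracy. Suppose that, for each $d$, some $d$-dimensional orthogonal projection of $X_1$ has a bounded density. For $b>0$ and $d>1/b$,
$$\Pr\Big[\min_{i\le n}\|X_i-h_1^*\|\le n^{-b}\Big]\le C_d\,n^{1-bd}\to0 .$$
The restricted estimate of [7] then cannot converge at the rate $n^{-b}$ for any $b>0$.

## 4 An example: mixtures of Gaussian processes

The hypotheses hold in a standard model for curves.

**Proposition 4.1** *Let $E$ be infinite dimensional, let $G$ be a centered Gaussian element with injective covariance, and let $\alpha<1/k$. Let $P$ be the equally weighted mixture of the laws of $\mu_j+G$, $1\le j\le k$. Suppose that $k=1$, or that $\min_{i\ne j}\|\mu_i-\mu_j\|$ is large enough. Then $P$ is regular and $\Psi$ has an invertible derivative at $\theta^*$.*

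Remark 3.6 also applies to this model. So the algorithm attains the rate $n^{-1/2}$, while the restricted estimate, although consistent, attains no power of $n$.

## 5 Appendix. Proofs

Let $\pi$ be the Prokhorov distance. The upper bound in Sanov's theorem [9, Theorem 6.2.10], applied to the closed set $\{Q:\pi(Q,P)\ge\delta\}$, gives for each $\delta>0$ constants with
$$\Pr[\pi(P_n,P)\ge\delta]\le Ce^{-cn}.\tag{4}$$
The first lemma follows the weak compactness arguments of [7, 17]. Large deviations are used in a similar way in [14].

**Lemma 5.1** *Assume (U). For each $\epsilon>0$ there is $\delta>0$ with the following property. If $\pi(Q,P)<\delta$, $\pi(Q',P)<\delta$, $g$ minimizes $D(\cdot,Q')$, and $D(h,Q)\le D(g,Q)$, then $\operatorname{dist}(h,h^*)\le\epsilon$.*

PROOF.- Let $Q_n\to P$ weakly. We prove two facts.

(a) If $\operatorname{dist}(h^n,h^*)\to0$, then $D(h^n,Q_n)\to I(P)$.

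(b) If $\limsup D(h^n,Q_n)\le I(P)$, then $\operatorname{dist}(h^n,h^*)\to0$.

In (a), the law of $d_{h^n}$ under $Q_n$ converges weakly to that of $d_{h^*}$ under $P$. The integrands in (1) vanish outside a common bounded interval and $d\Phi$ has no atoms, so dominated convergence applies.

For (b), any subsequence has a further subsequence along which each index $j$ is of one of two kinds. In the first, $\|h_j^n\|\to\infty$; we then put $u_j\equiv\infty$ and choose $h_j$ arbitrarily. In the second, $h^n_j$ converges weakly to some $h_j$, and $u_j(x)=\lim\|x-h_j^n\|$ exists for all $x$. Put $u=\min_ju_j$, so that $u\ge d_h$.

Choose $s_n\to0$ with $s_n>\pi(Q_n,P)$. Then $Q_n[d_{h^n}\le t]\le P[d_{h^n}\le t+s_n]+s_n$, and Fatou's lemma gives
$$I(P)\ge\int_0^\infty(1-\alpha-P[u\le t])_+\,d\Phi(t)\ge D(h,P)\ge I(P).$$
Thus $h$ is optimal. By (U) no center can be arbitrary, so all indices are of the second kind.

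By right continuity, the integrands for $u$ and $d_h$ coincide for all $t\ge0$. Let $r$ be the least number with $P[d_h\le r]\ge1-\alpha$. Then $P[u\le r]\ge1-\alpha$, and $P[u\le t]=P[d_h\le t]$ for $t<r$. Hence $u=d_h$ almost surely on $\{u\le r\}$.

Suppose that $u_j(x)>\|x-h_j\|$ for every $x$. Where $u=d_h$, the minimum defining $u$ is then attained at an index other than $j$. Replacing $h_j$ by any point therefore leaves $d_h\le u$ almost surely on $\{u\le r\}$, and preserves optimality. This contradicts (U). So $\|x-h_j^n\|\to\|x-h_j\|$ for some $x$. Together with weak convergence and uniform convexity, this gives $h_j^n\to h_j$ in norm, and (b) follows.

If the lemma failed, there would be counterexamples $Q_n,Q_n',g^n,h^n$ with $Q_n,Q_n'\to P$. By (a), $D(g^n,Q_n')\le D(h^*,Q_n')\to I(P)$, so $g^n$ tends to $h^*$ by (b). Then $D(h^n,Q_n)\le D(g^n,Q_n)\to I(P)$, so $h^n$ tends to $h^*$, a contradiction. •

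PROOF OF THEOREM 3.1.- By (2), Lemma 5.1 applies with $Q=P_n$, $Q'=P_L$, $g=h^0$ and $h=\tilde h_n$. The probability bound follows from (4). Almost sure convergence follows because $\pi(P_m,P)\to0$ almost surely. •

The next lemma handles functions which depend on the sample. Its first part is a factorial moment bound and its second is a switching argument. Given an integer $1\le p<n$, call $\mathbf x,\mathbf x'\in E^n$ *neighbors* if they differ in at most $2p$ coordinates.

**Lemma 5.2** *Let $A\subset E^n$ be measurable. For $\mathbf x\in A$ let $f_{\mathbf x},\bar f_{\mathbf x}:E\to[0,1]$ be jointly measurable, with $f_{\mathbf x'}\le\bar f_{\mathbf x}$ for all neighbors $\mathbf x,\mathbf x'\in A$. Let $0\le a<b$. Then $P^n(A)\le(a/b)^p$ under either of the following conditions:*

*(i) $nP\bar f_{\mathbf x}\le a$ and $\sum_if_{\mathbf x}(x_i)\ge b+p$ for all $\mathbf x\in A$;*

*(ii) $\sum_i\bar f_{\mathbf x}(x_i)+p\le a$ and $(n-p)Pf_{\mathbf x}\ge b$ for all $\mathbf x\in A$.*

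PROOF.- Write $\mathbf X=(X_1,\dots,X_n)$, and let $I=(i_1,\dots,i_p)$ range over ordered tuples of distinct indices. Under (i),
$$b^pP^n(A)\le\sum_I\mathbb E\Big[1_A(\mathbf X)\prod_lf_{\mathbf X}(X_{i_l})\Big].$$
Fix the coordinates outside $I$. If they have a completion $\mathbf x\in A$, every other completion is its neighbor. The conditional expectation is therefore at most $(P\bar f_{\mathbf x})^p\le(a/n)^p$. Summing over $I$ gives the bound.

Under (ii), let $Y_1,\dots,Y_p$ be further independent observations. Let $\mathbf X^I$ result from replacing each $X_{i_l}$ by $Y_l$. By exchangeability,
$$b^pP^n(A)\le\sum_I\mathbb E\Big[1_A(\mathbf X)\prod_lf_{\mathbf X}(Y_l)\Big]=\mathbb E\sum_I1_A(\mathbf X^I)\prod_lf_{\mathbf X^I}(X_{i_l}).$$
The samples $\mathbf X^I$ are pairwise neighbors. If one of them, say $\mathbf x$, belongs to $A$, the last sum is at most
$$\Big(\sum_i\bar f_{\mathbf x}(X_i)\Big)^p\le\Big(\sum_i\bar f_{\mathbf x}(x_i)+p\Big)^p\le a^p.$$
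Otherwise it vanishes. •

Until the proof of Proposition 4.1, $P$ is regular. We first fix some notation.

Choose a ball $E_0=\{\|x\|\le M\}$ outside which $\|x-h_j\|^2>\rho+1$ for all $j$ whenever $\|\theta-\theta^*\|\le1$. Put
$$\xi(x)=(1+M^2)^{-1/2}(x,1)\,1_{E_0}(x),$$
so that $\|\xi\|\le1$. Expanding the squares gives a constant $B$ such that, for $\theta,\sigma$ within distance $1$ of $\theta^*$ and $x\in E_0$,
$$\ell_j(x,\theta)-\ell_j(x,\sigma)=\langle\xi(x),w_j\rangle,\qquad\|w_j\|\le B\|\theta-\sigma\|,\tag{5}$$
where $w_j$ does not depend on $x$. Hence $|m_\theta-m_\sigma|\le2B\|\theta-\sigma\|$ on $E_0$. Moreover, for every $x\in E$,
$$m_\sigma(x)>2B\|\theta-\sigma\|\ \Longrightarrow\ x\text{ has the same unique label at }\theta\text{ and }\sigma.\tag{6}$$

Fix a closed ball $U$ with center $\theta^*$ and radius $\varepsilon\le1$ on which (R1) and (R2) hold. We take it so small that $2B\varepsilon\le1$ and $2K_0B\varepsilon\le\kappa/8$.

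By (R1), ties have probability zero at $\theta^*$, so $P(C_0(\theta^*))=\alpha$. Also, each optimal center minimizes the quadratic cost of its cell. Thus $\Psi(\theta^*)=0$.

We have $P[d^2_{h^*}\le\rho]>1-\alpha$ for every $\rho>\rho^*$. Otherwise $\Psi(h^*,\cdot)$ would be constant on an interval starting at $\rho^*$, against (R2). Continuity of unique quantiles under weak convergence now gives $\epsilon_0>0$ such that, after reordering $h$,
$$\operatorname{dist}(h,h^*)\le\epsilon_0,\quad\pi(P_n,P)\le\epsilon_0\ \Longrightarrow\ (h,\rho_n(h))\in U.\tag{7}$$

Given a sample $\mathbf x$, an array $z$ is *compatible* with $\theta\in U$ if row $i$ is a probability vector carried by the labels of $x_i$ at $\theta$. Its total trimmed mass is not prescribed. For such $z$ and $1\le j\le k$ put
$$V_j(\theta,z)=\sum_iz_{ij}\xi(x_i)-nP(\xi1_{C_j(\theta)}).$$
Finally, let $K_1=10K_0B+2$.

The following law of large numbers holds around any stable data-dependent point. Its proof linearizes by polynomial approximation and tensor powers, a device used for learning halfspaces in [21].

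**Lemma 5.3** *For each $\delta>0$ there is $\eta\in(0,1/4]$ such that, for each $\lambda\in(0,\eta]$, the following holds with suitable $C,c>0$. Let $1/\lambda\le R\le n$, $s=R/n$ and $p=\lceil\lambda R\rceil$. Let $A\subset E^n$ and $\sigma:A\to U$ be measurable, with $\|\sigma(\mathbf x)-\sigma(\mathbf x')\|\le\eta s$ for all neighbors in $A$. Then, for all $\mathbf x\in A$ outside a set of probability at most $Ce^{-cR}$:*

*(a) at most $K_1R$ observations $x_i\in E_0$ satisfy $m_{\sigma(\mathbf x)}(x_i)\le4Bs$;*

*(b) $\max_j\|V_j(\theta,z)-V_j(\theta',z')\|\le\delta R$ for all $\theta,\theta'\in U$ within distance $s$ of $\sigma(\mathbf x)$ and all compatible $z,z'$.*

PROOF.- Write $\sigma=\sigma(\mathbf x)$, $\sigma'=\sigma(\mathbf x')$, and
$$\nu f=\sum_if(x_i)-nPf,\qquad N_\sigma(u)=\{x\in E_0:m_\sigma(x)\le uBs\}.$$
By (R1), $nP(N_\sigma(u))\le uK_0BR$. Note that $p\le2\eta R$.

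*Step 1: counting.* For neighbors, $N_{\sigma'}(4)\subset N_\sigma(5)$. Apply Lemma 5.2(i) on the set where (a) fails, with the indicators of $N_\sigma(4)$ and $N_\sigma(5)$, $a=5K_0BR$ and $b=2a$. This set has probability at most $2^{-p}$. We remove it from $A$.

*Step 2: a vector valued sum.* Define
$$v_\theta(x)=\frac{(\ell_j(x,\theta))_{j=0}^k}{Bs},\qquad\chi_\sigma=1_{E_0}\min\Big\{1,\Big(3-\frac{m_\sigma}{Bs}\Big)_+\Big\}.$$
Fix a Lipschitz function $\varphi:\mathbb R^{k+1}\to[-1,1]$, an integer $d\ge1$ and $\delta_1\in(0,1)$. Let $G_\sigma=\chi_\sigma\,\varphi(v_\sigma)\,\xi^{\otimes d}$, with values in the Hilbert tensor power, and let $T(\mathbf x)=\nu G_\sigma$. We claim that, for $\eta$ small enough in terms of $\varphi,d,\delta_1$, the set
$$A'=\{\mathbf x\in A:\|T(\mathbf x)\|>15\delta_1R\}$$
has probability at most $Ce^{-cR}$.

In this step, $C'$ denotes constants independent of $\eta,\lambda,R,n$. By (5), neighbors satisfy
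$$|\chi_\sigma-\chi_{\sigma'}|+\|G_\sigma-G_{\sigma'}\|\le C'\eta\,1_{N_\sigma(4)}.$$
Since $\|G_{\sigma'}\|\le1$, (a) and (R1) give
$$\|T(\mathbf x)-T(\mathbf x')\|\le4p+C'\eta R\le C'\eta R.$$
Hence the unit vector $u(\mathbf x)=T(\mathbf x)/\|T(\mathbf x)\|$ changes by at most $C'\eta$ between neighbors in $A'$.

The functions
$$f^1_{\mathbf x}=\tfrac12\big(\chi_\sigma+\langle G_\sigma,u(\mathbf x)\rangle\big),\qquad f^2_{\mathbf x}=\chi_\sigma$$
take values in $[0,1]$, and $\|T\|=2\nu f^1_{\mathbf x}-\nu f^2_{\mathbf x}$. So for each $\mathbf x\in A'$ one of them satisfies $|\nu f_{\mathbf x}|>5\delta_1R$.

For either family, $nPf_{\mathbf x}\le K_1R$, and $\bar f_{\mathbf x}=\min\{1,f_{\mathbf x}+C'\eta1_{N_\sigma(4)}\}$ is an envelope as required in Lemma 5.2. By (a) and (R1), for small $\eta$ we have
$$p\le\delta_1R,\qquad nP(\bar f_{\mathbf x}-f_{\mathbf x})\le\delta_1R,\qquad\sum_i(\bar f_{\mathbf x}-f_{\mathbf x})(x_i)\le\delta_1R.$$

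Split $A'$ according to the family, the sign of the deviation, and the multiple $a_0$ of $\delta_1R$ with $a_0\le nPf_{\mathbf x}<a_0+\delta_1R$. There are at most $4(K_1/\delta_1+1)$ pieces.

- On a piece with positive deviation, Lemma 5.2(i) applies with $a=a_0+2\delta_1R$ and $b=a_0+4\delta_1R$.
- On a nonempty piece with negative deviation, $a_0>4\delta_1R$, and Lemma 5.2(ii) applies with $a=a_0-2\delta_1R$ and $b=a_0-\delta_1R$.

In both cases $a/b\le1-\delta_1/(K_1+4)$. Since $p\ge\lambda R$, the claim follows.

*Step 3: uniformity in $\theta$.* Fix a Lipschitz $f:\mathbb R^{k+1}\to[0,1]$ and $\omega>0$. We show that, for small $\eta$ and outside a set of probability $Ce^{-cR}$,
$$\|\nu(\chi_\sigma f(v_\theta)\xi)\|\le\omega R\quad\text{for all }\theta\in U\text{ with }\|\theta-\sigma\|\le s.\tag{8}$$
By (5), on $E_0$ we have $v_\theta=v_\sigma+y$, where $y_j=\langle\xi,w_j/(Bs)\rangle$ and $\|w_j/(Bs)\|\le1$.

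Approximate $y\mapsto f(v+y)$ on $[-1,1]^{k+1}$ by a Bernstein polynomial $\sum_\beta\varphi_\beta(v)y^\beta$. Its degree can be fixed so that the error is at most $\omega/(4K_1)$ for every $v$. The coefficients $\varphi_\beta$ are fixed linear combinations of translates of $f$, so they are bounded and Lipschitz. By (a) and (R1), the approximation error contributes at most $\omega R/2$ to (8).

The vector $y^\beta\xi$ is the image of $\xi^{\otimes(|\beta|+1)}$ under a linear map of norm at most one which does not depend on the point $x$. So the polynomial contributes at most
$$\sum_\beta\big\|\nu\big(\chi_\sigma\varphi_\beta(v_\sigma)\xi^{\otimes(|\beta|+1)}\big)\big\|.$$
This finite sum does not involve $\theta$. Step 2, applied to each normalized term with $\delta_1$ small enough, bounds it by $\omega R/2$.

*Step 4: from Lipschitz functions to labels.* Put
$$f_j(v)=\min\Big\{1,\ \omega^{-1}\Big(\min_{l\ne j}v_l-v_j\Big)_+\Big\}\quad(0\le j\le k),\qquad g=1-\sum_{j=0}^kf_j.$$
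These functions are Lipschitz with values in $[0,1]$. A compatible array satisfies
$$0\le z_{ij}-f_j(v_\theta(x_i))\le g(v_\theta(x_i)),$$
and likewise $0\le1_{C_j(\theta)}-f_j(v_\theta)\le g(v_\theta)$. By (R1), $nPg(v_\theta)\le K_0B\omega R$.

Apply (8) to $f_1,\dots,f_k$ and $g$. The last coordinate of $\xi$ is constant on $E_0$, so
$$\sum_i\chi_\sigma(x_i)g(v_\theta(x_i))\le\big(K_0B+\sqrt{1+M^2}\big)\omega R.$$
Consequently
$$\Big\|\sum_iz_{ij}\chi_\sigma(x_i)\xi(x_i)-nP(\chi_\sigma\xi1_{C_j(\theta)})\Big\|\le\big(1+2K_0B+\sqrt{1+M^2}\big)\omega R.$$
The rest of $V_j(\theta,z)$ carries the weight $1-\chi_\sigma$. It does not depend on $(\theta,z)$, by (6), because $m_\sigma>2Bs$ wherever $(1-\chi_\sigma)\xi\ne0$. Choosing first $\omega$ and then $\eta$ small proves (b). •

For $\theta\in U$ and compatible $z$, define
$$S(\theta,z)=\Big(\Big(\sum_iz_{ij}(x_i-h_j)\Big)_{j=1}^k,\ \sum_iz_{i0}-n\alpha\Big).$$
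The *residual* $e(\theta)$ is the minimum of $\|S(\theta,z)\|$ over compatible $z$. The sets of approximate fixed points are
$$F(t)=F_{\mathbf x}(t)=\{\theta\in U:e(\theta)\le t\}.$$
Put $\gamma=\kappa/8$ and $\mathcal R=\{2^{-l}\varepsilon n:l=0,1,\dots\}$.

**Proposition 5.4** *Let $R_0\in\mathcal R$. With probability at least $1-Ce^{-cR_0}$, the following hold for every $R\in\mathcal R$ with $R\ge R_0$:*

*(i) the diameter of $F(\gamma R/2)$ is at most $R/(2n)$;*

*(ii) for each $\theta\in F(\gamma R/2)$, at most $K_1R$ observations have $m_\theta(X_i)\le2BR/n$.*

PROOF.- By enlarging $C$, we may assume that $R_0$ exceeds any given constant.

*Step 1: a deterministic inequality.* Let $N^*=\{m_{\theta^*}\le2B\varepsilon\}$, so that $P(N^*)\le\kappa/8$. Let $\Omega_n$ be the event that $|P_n-P|\le\kappa/8$ on $N^*$ and on each $C_j(\theta^*)$. By Hoeffding's inequality, $\Pr(\Omega_n)\ge1-Ce^{-cn}$. On $\Omega_n$, (6) gives
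$$\Big|\sum_iz_{ij}-nP(C_j(\theta))\Big|\le\kappa n/2$$
for all $\theta\in U$ and compatible $z$.

With $V=(V_1,\dots,V_k)$ we have
$$S(\theta,z)-n\Psi(\theta)=\Lambda_\theta V(\theta,z),\tag{9}$$
where
$$\Lambda_\theta\big((a_j,b_j)_{j=1}^k\big)=\sqrt{1+M^2}\,\Big((a_j-b_jh_j)_{j=1}^k,\ -\sum_jb_j\Big).$$
The operators $\Lambda_\theta$ are uniformly bounded on $U$. On $\Omega_n$ we also have $\|(\Lambda_\theta-\Lambda_{\theta'})V(\theta',z')\|\le\kappa n\|\theta-\theta'\|/2$. Take $z,z'$ attaining the residuals. By (R2) and (9), there is a constant $K_2>0$ such that, on $\Omega_n$,
$$\tfrac12\kappa n\|\theta-\theta'\|\le e(\theta)+e(\theta')+K_2\max_j\|V_j(\theta,z)-V_j(\theta',z')\|.\tag{10}$$

*Step 2: a stable center.* For a nonempty $F\subset U$, the function $y\mapsto\sup_{\theta\in F}\|\theta-y\|^2$ is $\|y\|^2$ plus a continuous convex function. It has a unique minimizer $\operatorname{cen}F$, which lies in $U$ because $U$ is closed and convex. Call its minimum $(\operatorname{rad}F)^2$. Strong convexity gives the standard inequality
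$$\|\operatorname{cen}F-\operatorname{cen}F'\|^2\le(\operatorname{rad}F')^2-(\operatorname{rad}F)^2\qquad(F\subset F').\tag{11}$$
Write $r(t)=\operatorname{rad}F(t)$, with $r(t)=0$ if $F(t)$ is empty.

The contribution of one observation to $S$ is bounded, because an untrimmed point is within $\sqrt\rho$ of its center. So replacing one observation changes $e$ by at most a constant $K_3$, uniformly on $U$.

Take $\eta$ from Lemma 5.3 with $\delta=\gamma/K_2$. Choose an integer $N\ge4/\eta^2$, and then $\lambda\in(0,\eta]$ with $16K_3N\lambda\le\gamma$. Fix $R\in\mathcal R$ with $R\ge1/\lambda$, and put $s=R/n$, $p=\lceil\lambda R\rceil$ and $q=2K_3p$. Neighbors satisfy
$$F_{\mathbf x}(t-q)\subset F_{\mathbf x'}(t)\subset F_{\mathbf x}(t+q).\tag{12}$$
Since $2qN\le\gamma R/2$, we can fix $N$ nonoverlapping intervals $[t-q,t+q]$ in $[\gamma R/2,\gamma R]$.

Consider the samples with $F(\gamma R/2)\neq\emptyset$ and $r(\gamma R)\le s$. Since $r$ is nondecreasing, each of them satisfies
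$$r(t+q)^2-r(t-q)^2\le s^2/N$$
for one of the $N$ midpoints $t$. Let $A_t$ be the set of these samples for which this holds at $t$. On $A_t$ define $\sigma(\mathbf x)=\operatorname{cen}F_{\mathbf x}(t)$.

For neighbors in $A_t$, (11) and (12) show that both $\sigma(\mathbf x)$ and $\sigma(\mathbf x')$ are within $s/\sqrt N$ of $\operatorname{cen}F_{\mathbf x}(t-q)$. Hence $\|\sigma(\mathbf x)-\sigma(\mathbf x')\|\le\eta s$.

As for measurability, $e$ is lower semicontinuous in $(\mathbf x,\theta)$. The suprema defining the radii are therefore universally measurable. So are the centers, as limits of approximate minimizers from a countable dense set. After discarding a null set, $A_t$ and $\sigma$ are Borel.

*Step 3: descent through the scales.* Apply Lemma 5.3 on each $A_t$. Every point of $F(\gamma R/2)\subset F(t)$ is within distance $s$ of $\sigma$. On $\Omega_n$, outside the exceptional sets, (10) gives for $\theta,\theta'\in F(\gamma R/2)$
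$$\tfrac12\kappa n\|\theta-\theta'\|\le2\gamma R=\kappa R/4.$$
This is (i). If $\theta\in F(\gamma R/2)$ and $m_\theta(x)\le2Bs$, then $x\in E_0$, since $2Bs\le1$. Hence $m_\sigma(x)\le4Bs$, and (ii) follows from Lemma 5.3(a). Both assertions are trivial when $F(\gamma R/2)$ is empty.

Thus, on $\Omega_n$ and outside a set of probability $Ce^{-cR}$, the inequality $r(\gamma R)\le R/n$ implies (i) and (ii) at scale $R$. That inequality holds for $R=\varepsilon n$, because $F(\gamma R)\subset U$. Moreover, (i) at scale $R$ implies it at scale $R/2$. We descend to $R_0$ and sum the exceptional probabilities. •

PROOF OF THEOREM 3.2.- Let $R_0$ be the largest element of $\mathcal R$ not exceeding $R$. Then $R_0\ge\varepsilon R/2$. If $\pi(P_n,P)\le\epsilon_0$, then by (7) every fixed point $h$ within $\epsilon_0$ of $h^*$ gives, after reordering, a point $(h,\rho_n(h))$ of $F(0)$. Apply (4) and Proposition 5.4(i). •

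PROOF OF THEOREM 3.3.- Let $R_1$ be the largest element of $\mathcal R$ with $K_1R_1\le L$. Fix an integer $l_0\ge0$ with $2^{l_0}\ge4/\gamma$, and put $R_0=2^{-l_0}R_1$. Then $R_0\ge cL$. By enlarging $C$ we may assume that $R_0\ge1$.

Let $\hat h$ be an exact ITkM, and put $\hat\theta=(\hat h,\rho_n(\hat h))$ and $\theta^t=(h^t,\rho_n(h^t))$. By Lemma 5.1, (2), (4) and (7), with probability at least $1-Ce^{-cL}$ all these points belong to $U$ after reordering. We reorder their allocations accordingly. We work on the intersection of this event with that of Proposition 5.4.

By optimality, $\hat h_j$ is the mean of cluster $j$ of $z(\hat h)$ whenever that cluster is nonempty. Hence $e(\hat\theta)=0$. It follows that
$$n\|\theta-\hat\theta\|\le R_0+4e(\theta)/\gamma\qquad(\theta\in U).\tag{13}$$
Indeed, if $e(\theta)\le\gamma\varepsilon n/2$, apply Proposition 5.4(i) with the least $R\in\mathcal R$ such that $R\ge R_0$ and $\gamma R/2\ge e(\theta)$. Otherwise use $\|\theta-\hat\theta\|\le2\varepsilon$.

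Let $\Delta_t=n^2\big(D(h^t,P_n)-I(P_n)\big)$, and let $n_j\le n$ be the cluster masses of $z(h^t)$. Define $h^{J+1}$ by one further concentration step. The decomposition of a sum of squares about the mean gives
$$\Delta_t-\Delta_{t+1}\ge n\sum_jn_j\|h_j^{t+1}-h_j^t\|^2\ge\|S(\theta^t,z(h^t))\|^2\ge e(\theta^t)^2,\tag{14}$$
where $h_j^{t+1}$ is the center of cluster $j$ of $z(h^t)$. Using the allocation $z(\hat h)$ with the centers $h^t$, the same decomposition gives $\Delta_t\le n^2\|\theta^t-\hat\theta\|^2$.

Put $\Gamma=32/\gamma^2$. Combining this bound with (13) and (14), we get
$$\Delta_{t+1}\le\Delta_t\le2R_0^2+\Gamma(\Delta_t-\Delta_{t+1}).$$
Since $\Delta_0\le4n^2$, induction yields
$$\Delta_J\le2R_0^2+4n^2\Big(\frac{\Gamma}{1+\Gamma}\Big)^J\le4R_0^2$$
for $J\ge A_0\log n$ and $A_0$ large enough. By (14), $e(\theta^J)\le2R_0\le\gamma R_1/2$.

Proposition 5.4(i) now gives $\|\theta^J-\hat\theta\|\le R_1/(2n)$. By (6), the allocations $z(h^J)$ and $z(\hat h)$ can differ only at observations with $m_{\theta^J}(X_i)\le BR_1/n$. By Proposition 5.4(ii), there are at most $K_1R_1\le L$ such observations, so Step 3 selects all of them.

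Therefore $z(\hat h)$ is one of the candidates in Step 3, and
$$D(\tilde h_n,P_n)\le W(z(\hat h))\le I(P_n).$$
The operation count was given in Section 2.2. •

PROOF OF COROLLARY 3.5.- By Theorem 3.3 it suffices to treat an exact ITkM. As above, with probability tending to one, $\hat\theta\in U$ and $S(\hat\theta,\hat z)=0$, where $\hat z=z(\hat h)$. Let $z^*$ be the almost surely unique array compatible with $\theta^*$.

Apply Lemma 5.3 with the constant map $\sigma\equiv\theta^*$, at all scales $R\in\mathcal R$ with $R\ge n^{1/4}$. For each $\delta>0$, with probability tending to one,
$$\max_j\|V_j(\hat\theta,\hat z)-V_j(\theta^*,z^*)\|\le2\delta\big(n\|\hat\theta-\theta^*\|+n^{1/4}\big).$$
The vector $V(\theta^*,z^*)$ is a sum of bounded independent centered terms, so it is $O_P(\sqrt n)$. Since $\Lambda_\theta$ is Lipschitz in $\theta$, (9) gives
$$0=n\Psi(\hat\theta)+\sum_i\psi_{\theta^*}(X_i)+o_P\big(n\|\hat\theta-\theta^*\|+\sqrt n\big).$$
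By (R2) and $\Psi(\theta^*)=0$, we get $\|\hat\theta-\theta^*\|=O_P(n^{-1/2})$. Differentiability then yields
$$\sqrt n(\hat\theta-\theta^*)=-(\Psi')^{-1}n^{-1/2}\sum_i\psi_{\theta^*}(X_i)+o_P(1).$$
The central limit theorem for bounded Hilbert valued variables concludes the proof. •

PROOF OF PROPOSITION 4.1.- Put
$$q(v,\rho)=\Pr[\|G-v\|^2\le\rho],\qquad a(v,\rho)=\mathbb E\big[(G-v)1_{\{\|G-v\|^2\le\rho\}}\big],$$
and let $\rho_0>0$ satisfy $q(0,\rho_0)=1-\alpha$.

*Smoothness.* In an eigenbasis of the covariance, write $G=(G',G'')$, where $G'$ consists of the first two coordinates and has density $\phi$. Split $v=(v',v'')$ in the same way. Given $G''$, the conditional version of $(q,a)$ is
$$\int_{\{y\in\mathbb R^2:\,|y|^2\le t\}}(1,y,G''-v'')\,\phi(y+v')\,dy,\qquad t=\rho-\|G''-v''\|^2 .$$
The disc has area proportional to $t_+$. So for $\rho\le\rho_0+2$ this expression is Lipschitz in $(v,\rho)$, with a deterministic constant. It is continuously differentiable except where $t=0$, which has probability zero for each $(v,\rho)$.

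Apply dominated convergence to the local Lipschitz constants of the first-order remainders. This shows that $q$ and $a$ are strictly differentiable at every point, and hence $C^1$. Their values and derivatives are bounded by
$$C\,\Pr[\|G''-v''\|^2\le\rho_0+2]\sup_{|y|^2\le\rho_0+2}(\phi+|\nabla\phi|)(y+v'),$$
which tends to zero as $\|v\|\to\infty$.

At $(0,\rho_0)$, symmetry gives $\partial_vq=0$ and $\partial_\rho a=0$, and the conditional formula gives $\partial_\rho q>0$. Differentiating the Gaussian density in the $i$th coordinate shows that $\partial_va$ is diagonal. Its entries are $-\mathbb E[g_i^21_{\{\|G\|^2\le\rho_0\}}]$, where $g_i$ is the standardized $i$th coordinate of $G$. They are bounded away from zero, because the event has probability $1-\alpha$.

*Local conditions.* Write $h_j=\mu_j+v_j$, with $\|v_j\|\le1$ and $|\rho-\rho_0|\le\min(1,\rho_0/2)$. For large separation, the balls of radius $\sqrt\rho$ about the $h_j$ are disjoint. Then $m_\theta(x)\le s$ implies $|\|x-h_j\|^2-\rho|\le s$ for some $j$. So (R1) follows from the Lipschitz property of $q$ for $s\le1$, and it is trivial for $s>1$ once $K_0\ge1$.

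As the separation grows, $\Psi$ converges in $C^1$ on this region to
$$\Big(\big(a(v_j,\rho)/k\big)_{j=1}^k,\ 1-\alpha-\frac1k\sum_jq(v_j,\rho)\Big).$$
This map has an invertible derivative at $(0,\rho_0)$. Hence there is a fixed open ball $U_0$ about $(0,\rho_0)$ on which, for large separation, (R1) and (R2) hold and the derivative of $\Psi$ is invertible.

*Uniqueness.* Let $f(v)=\mathbb E\min(\|G-v\|^2,\rho_0)$. Taking the centers $\mu_j$ shows that $I(P)\le f(0)-\alpha\rho_0$. If all centers of $h$ are farther than $2T$ from some $\mu_j$, then (1) gives
$$D(h,P)\ge\big(\Pr[\|G\|\le T]/k-\alpha\big)T^2.$$
Since $\alpha<1/k$, this exceeds $f(0)$ for a fixed large $T$. So, for large separation, every minimizer can be ordered as $h_j=\mu_j+v_j$ with $\|v_j\|\le2T$. Uniformly over such $h$, as the separation grows,
$$D(h,P)\ge P\min(d_h^2,\rho_0)-\alpha\rho_0=\frac1k\sum_jf(v_j)-\alpha\rho_0-o(1).$$

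We have $\nabla f=-2a(\cdot,\rho_0)$, so the Hessian of $f$ at zero is bounded below by a positive multiple of the identity. Anderson's inequality [3, Theorem 2.8.10] says that $q(tv,\rho)$ is nonincreasing in $t\ge0$. Thus $f$ is nondecreasing along rays, and $f(v)-f(0)\ge c\min(\|v\|^2,1)$.

It follows that $\max_j\|v_j\|\to0$ uniformly over minimizers, and that their trimming quantiles tend to $\rho_0$. Each minimizer, with its quantile, is therefore a zero of $\Psi$ in $U_0$. Since $\Psi$ is injective there, (U) holds. For $k=1$ the same argument applies with no error terms. •

## References

[1] Aloise, D., Deshpande, A., Hansen, P. and Popat, P. (2009). NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.* **75**, 245–248.

[2] Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *Proc. 48th ACM Symposium on Theory of Computing.*

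[3] Bogachev, V.I. (1998). *Gaussian Measures.* American Mathematical Society.

[4] Brécheteau, C., Fischer, A. and Levrard, C. (2021). Robust Bregman clustering. *Ann. Statist.* **49**, 1679–1701.

[5] Chekuri, C. and Gupta, S. (2018). Perturbation resilient clustering for k-center and related problems via LP relaxations. *Proc. APPROX/RANDOM.*

[6] Cohen-Addad, V., Karthik C. S., Saulpic, D. and Schwiegelshohn, C. (2026). Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268.

[7] Cuesta-Albertos, J.A. and Fraiman, R. (2005). Impartial trimmed k-means for functional data. Documento de Trabajo 32, Departamento de Matemática, Universidad de San Andrés.

[8] Cuesta-Albertos, J.A., Gordaliza, A. and Matrán, C. (1997). Trimmed k-means: an attempt to robustify quantizers. *Ann. Statist.* **25**, 553–576.

[9] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

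[10] García-Escudero, L.A., Gordaliza, A. and Matrán, C. (1999). A central limit theorem for multivariate generalized trimmed k-means. *Ann. Statist.* **27**, 1061–1079.

[11] García-Escudero, L.A., Gordaliza, A. and Matrán, C. (2003). Trimming tools in exploratory data analysis. *J. Comput. Graph. Statist.* **12**, 2.

[12] Iguchi, T., Mixon, D.G., Peterson, J. and Villar, S. (2017). Probably certifiably correct k-means clustering. *Math. Program.* **165**, 605–642.

[13] Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Proc. 10th Symposium on Computational Geometry*, 332–339.

[14] Jaffe, A.Q. (2022). Asymptotic theory of geometric and adaptive k-means clustering. arXiv:2202.13423.

[15] Jiang, H. and Arias-Castro, E. (2020). On the consistency of metric and non-metric K-medoids. arXiv:2010.09906.

[16] Kumar, A., Sabharwal, Y. and Sen, S. (2010). Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM* **57**, 2.

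[17] Lember, J. (2003). On minimizing sequences for k-centres. *J. Approx. Theory* **120**, 20–35.

[18] Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* **43**, 592–619.

[19] Pollard, D. (1982). A central limit theorem for k-means clustering. *Ann. Probab.* **10**, 919–926.

[20] Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. *Statist. Sci.* **12**, 279–300.

[21] Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* **40**, 1623–1646.
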